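# How many quasi-IVs does a continuous treatment need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bruneel-Zupanc and Beyhum (2024) replace a valid instrument by two quasi-IVs: an excluded but possibly endogenous $Z$, and an exogenous but possibly included $W$. For continuous treatments, their nonparametric result rests on a completeness assumption. We ask when it is true. We study their additive model with a finite-valued $W$ and $k$ treatments generated by a smooth first stage $D=\mu_W(Z)+\varepsilon$, where $\varepsilon$ is independent of $Z$ given $W$. If $Z$ is bounded, has $k$ coordinates, and each $\mu_w$ is a diffeomorphism up to the boundary, no estimator attains a polynomial rate over a Hölder ball, whatever the law of $\varepsilon$. With $k+1$ coordinates, a rank condition based on Lie brackets holds generically, even for a binary $W$. Under it, the quasi-IVs identify whatever a valid instrument would. For Laplace-type noise and smooth assignment probabilities, they also attain the valid-instrument minimax rate for treatment effects on interior regions. For a randomized binary $W$, under overlap and richness conditions, the variance cost for localized effects at $W=w$ tends to $1/(1-\mathbb P(W=w))$.

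## 1 Introduction

An instrumental variable (IV) must be both exogenous and excluded, and variables with only one of these properties are easier to find. Bruneel-Zupanc and Beyhum (2024), henceforth BB, show that two such variables can stand in for one valid IV. The first, $Z$, is excluded from the outcome equation but may be endogenous. The second, $W$, is exogenous given $Z$ but may affect the outcome directly. In a linear model, the price is joint relevance: the effect of $Z$ on the treatment $D$ must vary with $W$. In their nonparametric additive model, BB assume a condition called *additive completeness*. They give sufficient conditions for it only for finite supports and finite-dimensional parameter spaces.

This paper asks when additive completeness holds for a continuous treatment, and what is then lost relative to a valid IV. Throughout, $W$ takes finitely many values, called arms, and $Z$ has $m$ continuous coordinates. In arm $w$, the law of $D$ depends on $Z$ through a smooth index $\mu_w(Z)\in\mathbb R^k$. The leading case is a location first stage with $k$ treatments. We obtain three answers.

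First, the usual count $m=k$ is not enough. Take a location first stage with bounded $Z$ and smoothly invertible indices. If the characteristic function of the noise is polynomially bounded below, the data leave the treatment effects in any given arm free up to an arbitrary smooth perturbation, however strong the interaction. For every other noise law, polynomial rates are impossible as well (Theorem 1).

Second, $m=k+1$ is generically enough, for every $k$ and with only two arms. We give a rank condition under which the endogenous effect of $Z$ is identified (Theorem 2). It holds for almost every polynomial perturbation of any smooth first stage (Theorem 3). By contrast, linear first stages with two arms need $m\ge 2k$.

Third, under the rank condition, invalidity is cheap. With Laplace-type noise and smooth assignment probabilities, a feasible estimator attains the valid-IV minimax rate on interior regions, up to an additive constant. The endogenous effect of $Z$ need only be bounded (Theorem 4). If $W$ is binary and independent of $Z$, and overlap and richness conditions hold, the limiting variance cost for localized effects does not depend on the strength of the interaction (Theorem 5).

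The intuition is simple. A function of $Z$ can be mistaken for a treatment effect only if it is a function of the index in every arm. When the indices are invertible, every function of $Z$ qualifies. When $m>k$, such a function must be constant along the level sets of all the indices. Two families of curves can connect a space of any dimension, so two arms and one extra coordinate can suffice.

**Related literature.** To our knowledge, no primitive condition for additive completeness over nonparametric classes is available for continuous treatments. Later work on quasi-IVs, such as Liu et al. (2026), treats a binary treatment under other restrictions. Conditions for ordinary completeness (Newey and Powell, 2003; D'Haultfœuille, 2011; Hu and Shiu, 2018) concern the null space of one operator, whereas the new requirement concerns the intersection of several ranges. Caetano and Escanciano (2021) exploit interactions under separability restrictions. D'Haultfœuille et al. (2024) allow an included instrument under control function assumptions, which we do not make.

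Our rank condition implies that the indices are measurably separated in the sense used by Florens et al. (2008). Its first-order case resembles the rank condition of Newey et al. (1999). Identification along chains appears in Torgovitsky (2015) and D'Haultfœuille and Février (2015), and connectivity governs precision in fixed effect models (Jochmans and Weidner, 2019). For $k=1$, Theorems 4 and 5 are relatives of the oracle property of additive regression (Stone, 1985; Horowitz et al., 2006). Those results assume a joint density of the regressors, which two indices cannot have when $m<2k$.

The geometric tools are borrowed. The bracket condition is that of Chow (1939). We use an argument of Krener (1974), and our genericity count is in the spirit of Lobry (1972). Lemma 2 is a qualitative form of the smoothing theorem of Christ et al. (1999).

**Outline.** Section 2 presents the model, Section 3 studies identification, and Section 4 measures the cost of invalidity. Section 5 concludes. Proofs are in the Appendix.

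## 2 Additive model with an index first stage

### 2.1 The model

We observe $(Y,D,W,Z)$, with $Y$ square integrable. The additive model of BB is

$$Y=h(D,W)+g(Z)+V,\qquad \mathbb E[V\mid W,Z]=0,\qquad \mathbb E[g(Z)]=0,\tag{1}$$

where $h\in L^2(D,W)$ and $g\in L^2(Z)$. Our benchmark is the case where $g$ is known to be zero, so that $Z$ is a valid IV. Smooth means $C^\infty$.

**Assumption 2.1 (Design).** $Z$ takes values in a connected open set $\mathcal Z\subset\mathbb R^m$, on which it has a continuous positive density $f$. $W$ takes values in $\{1,\dots,L\}$ with $L\ge2$, and $\pi_w(z)=\mathbb P(W=w\mid Z=z)\ge\underline\pi>0$.

**Assumption 2.2 (Index first stage).** There are smooth maps $\mu_w:\mathcal Z\to\mathbb R^k$ such that $D$ is independent of $Z$ given $(W,\mu_W(Z))$.

Assumption 2.2 involves observables only. It holds for the *location first stage*

$$D=\mu_W(Z)+\varepsilon\in\mathbb R^k,\qquad \varepsilon\perp Z\mid W.\tag{2}$$

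In (2), let $\chi_w$ be the characteristic function of $\varepsilon$ in arm $w$. We call the noise *regular* if there are $c,a>0$ such that $|\chi_w(\xi)|\ge c(1+|\xi|)^{-a}$ for all $w$ and $\xi$. Laplace and gamma noises are regular, and Gaussian noise is not.

### 2.2 Discussion and a first example

For $\varphi\in L^2(D,W)$, define

$$T\varphi=\mathbb E[\varphi(D,W)\mid W,Z]=H^\varphi_W(\mu_W(Z)),\qquad A\varphi=T\varphi-\mathbb E[T\varphi\mid Z].$$

We call $H=H^h$ the reduced form. A valid IV reveals $Th$, while quasi-IVs reveal only $Ah$ and $\mathbb E[h(D,W)]$. With $\|\cdot\|$ the $L^2(\mathbb P)$ norm,

$$\|A\varphi\|^2=\sum_{w<w'}\mathbb E\Big[\pi_w(Z)\pi_{w'}(Z)\big\{H_w^\varphi(\mu_w(Z))-H_{w'}^\varphi(\mu_{w'}(Z))\big\}^2\Big].\tag{3}$$

Additive completeness states that $T\varphi+\gamma(Z)=0$ and $\mathbb E[\gamma(Z)]=0$ imply $\varphi=\gamma=0$. It is the conjunction of two requirements. One is that $T$ be injective, which a valid IV also needs. The other is

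$$A\varphi=0\ \Longrightarrow\ T\varphi\text{ is constant}.\tag{4}$$

Condition (4) says exactly that $g$ is identified. It is the nonparametric form of joint relevance.

**Example 1 (Linear first stage).** In (2), let $\mu_w(z)=a_w+M_wz$ with $M_w$ of rank $k$, and let the noise have mean zero and finite variance in each arm. Suppose that some $e\ne0$ is orthogonal to every $\ker M_w$. Then $e=M_w^\top b_w$ for some $b_w$, and $\delta(d,w)=b_w^\top(d-a_w)$ satisfies $T\delta=e^\top Z$. So (4) requires $\sum_w\ker M_w=\mathbb R^m$, and hence $L(m-k)\ge m$.

The first stage in BB's Engel curve illustration is linear with $m=k=1$ (and a continuous $W$). There, $\delta$ is ruled out by restricting the slope of $h$ not to depend on $W$. One might hope that a nonlinear first stage would make this restriction unnecessary. Theorem 1 shows the limits of that hope.

### 2.3 Statistical criterion

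Under (2), fix the law of $(D,W,Z)$ and a non-integer $s>0$. Let $\mathcal P_s$ be the set of structures (1) such that each $h(\cdot,w)$ lies in the unit ball of the Hölder space $C^s(\mathbb R^k)$, $|g|\le1$, and $\mathbb E[e^{|V|}\mid W,Z]\le25$. Any larger constant would also do. Let $\mathcal P_s^0$ be the subset with $g=0$.

Fix closed cubes $B_w\subset\mathbb R^k$ with nonempty interiors, and set

$$\ell(\hat h,h)^2=\min_{c\in\mathbb R}\sum_w\int_{B_w}\{\hat h(x,w)-h(x,w)-c\}^2dx.$$

The common constant $c$ cancels from all effects of $D$ and $W$. A rate $\rho_n$ is *attainable* on a class if some estimator based on $n$ i.i.d. observations has $\ell(\hat h,h)=O_P(\rho_n)$ uniformly over that class.

## 3 Identification of the model

### 3.1 As many excluded quasi-IVs as treatments

Let $C_b^\infty$ be the set of bounded smooth functions on $\mathbb R^k$ with bounded derivatives of all orders.

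**Theorem 1 (Failure when $m=k$).** Let Assumption 2.1 and (2) hold with $m=k$ and $\mathcal Z$ bounded. Suppose that each $\mu_w$ extends to a smooth diffeomorphism from a neighborhood of $\overline{\mathcal Z}$ onto an open set.

(i) Suppose the noise is regular. For every $\delta_1\in C_b^\infty$ there is a $\delta$, with each $\delta(\cdot,w)\in C_b^\infty$ and $\delta(\cdot,1)-\delta_1$ constant, such that $T\delta=\gamma(Z)$ and $\mathbb E[\gamma(Z)]=0$. Hence $(h+\delta,g-\gamma)$ is observationally equivalent to $(h,g)$.

(ii) Whatever the law of the noise, no rate $n^{-r}$ with $r>0$ is attainable on $\mathcal P_s$.

The proof is in Appendix A. It rests on a conflict between the two halves of additive completeness. If $T$ can be inverted at polynomial cost, then its range in each arm is so large that (4) fails.

The failure carries over to BB's quantile model. In that model, $Y=h(D,W,U)$ with $h$ strictly increasing in $U$, $U\sim\mathcal U[0,1]$, and $U\perp W\mid Z$.

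**Corollary 1 (Quantile model).** Under the conditions of Theorem 1(i), the quantile model is not identified at any structure in which $U$ is independent of $(D,W,Z)$.

Two examples mark the limits of Theorem 1. Both have $k=m=1$ and $L=2$.

**Example 2 (Gaussian noise).** Let $\mu_1(z)=z$, and let $\mu_2$ be a smooth, nowhere analytic diffeomorphism. With Gaussian noise, $T$ is injective and reduced forms are analytic. If $H_1=H_2\circ\mu_2$ with $H_2$ nonconstant, then $\mu_2=H_2^{-1}\circ H_1$ is analytic on some interval, a contradiction. So additive completeness holds. Part (ii) of the theorem still applies.

**Example 3 (Seasonal first stage).** Let $\mathcal Z=(0,2\pi)$ and $\mu_w(z)=\cos(z-\alpha_w)$. A function of both indices is invariant under rotation by $2(\alpha_2-\alpha_1)$. It is therefore constant when $(\alpha_2-\alpha_1)/\pi$ is irrational. With non-invertible indices, (4) can thus hold through coincidences between distant values of $Z$.

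### 3.2 A rank condition

Let $\mathcal X_w$ be the set of smooth vector fields $X$ on $\mathcal Z$ with $X\mu_w=0$. These are the directions in which $Z$ can move without changing the law of the treatment in arm $w$. If two fields annihilate a smooth function, so does their bracket $[X,X']=XX'-X'X$. Let $\mathcal L$ be the linear span of the fields in $\bigcup_w\mathcal X_w$ and of their iterated brackets. Define the open set

$$\mathcal Z^*=\big\{z:\ \text{every Jacobian }\nabla\mu_w(z)\text{ has rank }k,\ \text{ and }\{X(z):X\in\mathcal L\}=\mathbb R^m\big\}.$$

**Assumption 3.1 (Rank condition).** $\mathcal Z^*$ is connected and $\mathbb P(Z\in\mathcal Z^*)=1$.

With one treatment, two arms and $m=2$, a point belongs to $\mathcal Z^*$ whenever $\nabla\mu_1$ and $\nabla\mu_2$ are linearly independent there. In words, $W$ should change the *relative* effects of the two excluded quasi-IVs.

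Write $\|u\|_K^2=\int_Ku(z)^2dz$.

**Theorem 2 (Identification).** Let Assumptions 2.1, 2.2 and 3.1 hold. For every compact $K\subset\mathcal Z^*$, there are a compact $K'\subset\mathcal Z^*$ and a constant $C$ such that, for all Borel functions $G_1,\dots,G_L$,

$$\inf_{c\in\mathbb R}\sum_w\|G_w\circ\mu_w-c\|_K^2\le C\sum_{w\ge2}\|G_w\circ\mu_w-G_1\circ\mu_1\|_{K'}^2.\tag{5}$$

Consequently, $g$ is identified, and additive completeness holds if and only if $T$ is injective.

The proof is in Appendix B. The rank condition may involve derivatives of high order, yet (5) contains none. Removing $g$ therefore adds no ill-posedness on compact subsets of $\mathcal Z^*$.

The bracket condition is also necessary if identification is to hold on every part of the support.

**Proposition 1 (Local necessity).** Let Assumptions 2.1 and 2.2 and (2) hold with regular noise, and let each $\nabla\mu_w$ have rank $k$ on a dense set. The following are equivalent:

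(a) $\mathcal Z^*$ is not dense in $\mathcal Z$.

(b) There are a ball $O\subset\mathcal Z$ and a $\delta$, with each $\delta(\cdot,w)\in C_b^\infty$, such that $T\delta$ is a nonconstant function of $Z$ alone on $\{Z\in O\}$.

### 3.3 One more excluded quasi-IV

If $m\le k$, then $\mathcal Z^*$ is empty. Suppose that $m=k+1$. Define the field $X_w\in\mathcal X_w$ by $X_wF=\det\nabla(\mu_w,F)$. It vanishes exactly where $\nabla\mu_w$ has rank below $k$. Put $v=X_2\mu_1$, a function with values in $\mathbb R^k$.

Since $X_1\mu_1=0$, we have $[X_1,X]\mu_1=X_1(X\mu_1)$ for every field $X$. The brackets of $X_1$ and $X_2$ thus move $\mu_1$ in the directions $v,X_1v,X_1^2v,\dots$, while a nonzero $X_1$ spans $\ker\nabla\mu_1$. So these two fields and their brackets span $\mathbb R^m$ at every point where

$$X_1\ne0,\qquad X_2\ne0,\qquad \operatorname{rank}\,(v,\,X_1v,\dots,X_1^kv)=k.\tag{6}$$

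**Example 4 (Any number of treatments).** Let $Z$ be uniform on $(0,1)^{k+1}$ and $L=2$. For some $\lambda\neq0$, let

$$\mu_1(z)=(z_1,\dots,z_k),\qquad \mu_2(z)=\mu_1(z)+\lambda(z_m,z_m^2,\dots,z_m^k).$$

Then $X_1=\partial/\partial z_m$ and $v=-\lambda(1,2z_m,\dots,kz_m^{k-1})$. Condition (6) holds everywhere.

This example is typical. Let $\mathcal Z^{**}$ be the set of points of $\mathcal Z^*$ at which, for every $w\ge2$, the fields in $\mathcal X_1\cup\mathcal X_w$ and their brackets already span $\mathbb R^m$. With two arms, $\mathcal Z^{**}=\mathcal Z^*$.

**Theorem 3 (Order condition).** Let Assumption 2.1 hold with $m\ge k+1$, and let $\mu_1,\dots,\mu_L$ be any smooth maps. For Lebesgue-almost all polynomial maps $P_1,\dots,P_L:\mathbb R^m\to\mathbb R^k$ of degree at most $m$, the indices $\mu_w+P_w$ satisfy Assumption 3.1. The same is true with $\mathcal Z^{**}$ in place of $\mathcal Z^*$.

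The proof is in Appendix C.

## 4 The cost of invalidity

### 4.1 Rates of convergence

We first estimate the reduced form $H$, which is what a valid IV would deliver. Suppose that $\|H_w\|_{C^\beta(\mathbb R^k)}\le M$ with $\beta\ge1$. Let $r_n=n^{-\beta/(2\beta+k)}$, the usual rate for a regression on $k$ variables.

Fix a sufficiently large compact $K'\subset\mathcal Z$ and a cube $\mathcal C$ containing every $\mu_w(K')$. On one half of the sample, compute estimators $\hat\mu_w$ with values in $\mathcal C$ and $\hat\pi_w\ge\underline\pi$. On the other half, form

$$Y_i^w=Y_i\left(\frac{1\{W_i=w\}}{\hat\pi_w(Z_i)}-\frac{1\{W_i=1\}}{\hat\pi_1(Z_i)}\right),\qquad w\ge2.$$

Let $\mathcal G_n$ be a minimal $r_n$-net of the set of $L$-tuples in the Hölder ball of radius $M$, for the supremum norm on $\mathcal C$, with elements in that set. Define

$$\hat H\in\arg\min_{G\in\mathcal G_n}\sum_{i:Z_i\in K'}\ \sum_{w\ge2}\big\{Y_i^w-G_w(\hat\mu_w(Z_i))+G_1(\hat\mu_1(Z_i))\big\}^2.$$

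**Theorem 4 (Rates).** Let Assumptions 2.1, 2.2 and 3.1 hold, and let $B_w\subset\mu_w(\mathcal Z^*)$ for all $w$.

(i) Suppose that $\hat\mu_w$ and $\hat\pi_w$ use only the observations of $(D,W,Z)$ and have error $O_P(r_n)$ in $\|\cdot\|_{K'}$. Then $\ell(\hat H,H)=O_P(r_n)$, uniformly over structures with $\|H_w\|_{C^\beta}\le M$ and $\mathbb E[e^{|Y|}\mid W,Z]\le M$.

(ii) Let (2) hold with $\chi_w(\xi)=(1+\sigma^2|\xi|^2)^{-p}$, where $\sigma>0$ and $p\ge1$ is a known integer. Let the $\pi_w$ be smooth. Then the rate $n^{-s/(2s+4p+k)}$ is attained on $\mathcal P_s$ by an estimator in which $\mu_w$, $\pi_w$ and $\sigma$ are all estimated. No faster rate is attainable, even on $\mathcal P_s^0$.

The proof is in Appendix D. Consider one treatment with Laplace noise ($k=p=1$). With one excluded quasi-IV as in Theorem 1, no consistent estimator exists. With two that satisfy the rank condition, the optimal rate is $n^{-s/(2s+5)}$, as with a valid IV.

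### 4.2 The variance cost

In BB's linear illustration, using quasi-IVs multiplies the standard error by about ten, because only the interaction serves as an instrument. For localized nonparametric effects, the limiting cost has a different form.

Let $W\perp Z$, so that the $\pi_w$ are constants, and put $S=\mu_1(Z)$. Consider parameters

$$\theta_n(h)=\mathbb E[Q_n(S)H_1^h(S)],\qquad \mathbb E[Q_n(S)]=0,\qquad \mathbb E[Q_n(S)^2]=1.$$

An instrument $q\in L^2(W,Z)$ *recovers* $\theta_n$ if $\mathbb E[qY]=\theta_n(h)$ for every structure in the model. Let $\mathcal V_n^{\rm IV}$ be the smallest $\mathbb E[q^2]$ among such instruments when $g=0$. Let $\mathcal V_n^{\rm Q}$ be the smallest when $g$ is unrestricted. Under homoskedasticity, $\mathbb E[q^2]$ is proportional to the variance of the moment $qV$.

**Assumption 4.1 (Richness and overlap).** (i) The functions $H_1^\varphi$ are dense in $L^2(S)$. (ii) The $Q_n$ vanish outside a set $B$ with the following property: for every $\tau>0$, some compact $K\subset\mathcal Z^{**}$ satisfies $\mathbb P(Z\in K\mid S)\ge1-\tau$ almost surely on $\{S\in B\}$.

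**Theorem 5 (Exact cost).** Let Assumptions 2.1, 2.2, 3.1 and 4.1 hold with $W\perp Z$. If $Q_n\to0$ weakly in $L^2(S)$, then

$$\frac{\mathcal V_n^{\rm Q}}{\mathcal V_n^{\rm IV}}\longrightarrow\frac1{1-\pi_1}.$$

The proof is in Appendix E. Assumption 4.1(i) holds under (2) with regular noise, by Lemma 1 in Appendix A. Weak convergence holds whenever $\mathbb P(Q_n(S)\ne0)\to0$.

In Example 4, Assumption 4.1(ii) holds for any compact $B\subset(0,1)^k$. Take the noise of Theorem 4(ii), distinct interior points $d,d'$, and a smooth compactly supported kernel $\mathcal K_b$ with bandwidth $b\to0$. Let

$$Q_n\propto(1-\sigma^2\Delta)^p\{\mathcal K_b(\cdot-d')-\mathcal K_b(\cdot-d)\}.$$

Then $\theta_n$ is proportional to the kernel-smoothed effect $h(d',1)-h(d,1)$. With two equally likely arms, the variance ratio tends to $2$ for every fixed $\lambda\ne0$. We do not claim uniformity as $\lambda\to0$.

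## 5 Conclusion

With an index first stage, continuous treatments have their own order condition for quasi-IVs. As many excluded variables as treatments fail in invertible location designs. One more is generically enough to identify the endogenous effect of $Z$. Under the conditions of Section 4, the remaining cost is a constant factor.

The positive results use the index restriction, a finite-valued $W$ and a fixed first stage. For the quantile model we have proved only the negative result. Whether the rank condition has a counterpart that gives global identification there remains open.

## Appendix

Constants $c,C>0$ may change from line to line.

### A Proof of Theorem 1 and Corollary 1

**Lemma 1.** If the noise is regular, then for every $w$ and $G\in C_c^\infty(\mathbb R^k)$ there is a $\delta\in C_b^\infty$ with $\mathbb E[\delta(x+\varepsilon)\mid W=w]=G(x)$ for all $x$.

*Proof.* Let $\widehat G$ be the Fourier transform of $G$, and set

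$$\delta(d)=(2\pi)^{-k}\int e^{i\xi\cdot d}\,\widehat G(\xi)/\chi_w(\xi)\,d\xi.$$

The integrand decays faster than any power, so $\delta\in C_b^\infty$. It is real by conjugate symmetry. Fubini's theorem and Fourier inversion give the identity. ∎

The lower bounds use two facts.

First, let each $\varphi(\cdot,w)$ lie in the unit ball of $C^s$. Let $P_\varphi$ be the law under which $Y=T\varphi+\zeta$, with $\zeta$ standard normal and independent of $(D,W,Z)$. This reduction is as in Chen and Reiss (2011). The law comes from a structure in $\mathcal P_s^0$ with $h=\varphi$ and $V=\zeta+T\varphi-\varphi$, since $e^2\,\mathbb Ee^{|\zeta|}<25$. Moreover,

$$\mathrm{KL}(P_\varphi^{n},P_{\varphi'}^{n})=\tfrac n2\|T(\varphi-\varphi')\|^2.\tag{7}$$

Second, if $\varphi$ vanishes outside arm $w$, the other arms control the constant in $\ell$. Hence

$$\ell(\varphi,0)\ge c\|\varphi(\cdot,w)\|_{L^2(B_w)}.\tag{8}$$

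*Step 1: part (i).* The function $\gamma_0(z)=\mathbb E[\delta_1(\mu_1(z)+\varepsilon)\mid W=1]$ is smooth on a neighborhood of $\overline{\mathcal Z}$ on which all the $\mu_w$ are diffeomorphisms. Let $\psi$ be a smooth cutoff, compactly supported in that neighborhood and equal to one on $\mathcal Z$.

For $w\ge2$, the function $(\psi\gamma_0)\circ\mu_w^{-1}$, extended by zero, belongs to $C_c^\infty(\mathbb R^k)$. Lemma 1 gives $\delta_w\in C_b^\infty$ with $\mathbb E[\delta_w(D)\mid W=w,Z]=\gamma_0(Z)$. Take $\delta(d,w)=\delta_w(d)-\mathbb E\gamma_0(Z)$ and $\gamma=\gamma_0-\mathbb E\gamma_0(Z)$.

*Step 2: part (ii), regular noise.* Choose $\delta_1$ nonconstant on $B_1$. For small $t>0$, the law $P_0$ is generated in $\mathcal P_s$ both by $(h,g)=(0,0)$ and by $(t\delta,-t\gamma)$. Since $\ell(t\delta,0)>0$, no estimator is consistent.

*Step 3: part (ii), other noise.* Given $r$, choose $a$ with $s/(2s+2a)<r$. There are an arm $w$ and points $\xi_j$ such that $|\chi_w(\xi_j)|(1+|\xi_j|)^a\to0$. Let $\varphi_j$ vanish outside arm $w$, and in that arm set

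$$\varphi_j(d,w)=t_j\cos(\xi_j\cdot d+\vartheta_j),\qquad t_j=c(1+|\xi_j|)^{-s}.$$

For small $c$, this function lies in the unit ball of $C^s$. By (8), one of the phases $\vartheta_j\in\{0,\pi/2\}$ gives $\ell(\varphi_j,0)\ge ct_j$. Also, $|T\varphi_j|\le t_j|\chi_w(\xi_j)|$.

If $(\xi_j)$ has a bounded subsequence, then $\chi_w$ has a zero. The same construction at that zero gives $P_\varphi=P_0$ with $\ell(\varphi,0)>0$.

Otherwise, $n_j=\lceil(1+|\xi_j|)^{2s+2a}\rceil\to\infty$. By (7), the divergence between $P_{\varphi_j}^{n_j}$ and $P_0^{n_j}$ tends to zero, while $n_j^r\,\ell(\varphi_j,0)\to\infty$. An estimator with rate $n^{-r}$ would distinguish these two laws with vanishing error, which is impossible. ∎

*Proof of Corollary 1.* Take $\delta$ and $\gamma$ from part (i), with $\delta_1$ nonconstant on the support of $D$ in arm 1. For $0<t<1/\sup|\delta|$, the map

$$\kappa(d,w,u)=u+t\,\delta(d,w)\,u(1-u)$$

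is an increasing bijection of $[0,1]$ in $u$. Put $\tilde h(d,w,u)=h(d,w,\kappa(d,w,u))$, and define $\tilde U$ by $\kappa(D,W,\tilde U)=U$. Then $Y=\tilde h(D,W,\tilde U)$ and

$$\mathbb P(\tilde U\le u\mid W,Z)=\mathbb E[\kappa(D,W,u)\mid W,Z]=u+t\,\gamma(Z)\,u(1-u).$$

Hence $\tilde U\perp W\mid Z$ and $\tilde U$ is uniform. Yet $\tilde h(D,W,u)\ne h(D,W,u)$ with positive probability for every $u\in(0,1)$. ∎

### B Proof of Theorem 2 and Proposition 1

Put $\gamma=G_1\circ\mu_1$ and $e_w=\gamma-G_w\circ\mu_w$. Write $e^{tX}$ for the flow of $X$.

*Step 1: chains of level sets fill an open set.* Fix $z_0\in\mathcal Z^*$. We claim that there are fields $X^1,\dots,X^m\in\bigcup_w\mathcal X_w$, compactly supported in $\mathcal Z^*$, such that

$$t\mapsto\Phi_t(z_0),\qquad \Phi_t=e^{t_mX^m}\circ\cdots\circ e^{t_1X^1},$$

has an invertible derivative at some $t^*$.

We use Krener's induction. Suppose that the map built from $j<m$ fields has rank $j$ at some point. Near that point, its image is a $j$-dimensional submanifold $\mathcal M\subset\mathcal Z^*$. For $j=0$, take $\mathcal M=\{z_0\}$. If all fields in $\bigcup_w\mathcal X_w$ were tangent to $\mathcal M$, all their brackets would be too, contrary to the definition of $\mathcal Z^*$. So one of them is not tangent at some point of $\mathcal M$. Multiply it by a cutoff and call it $X^{j+1}$. The extended map has rank $j+1$ at the corresponding parameter with $t_{j+1}=0$.

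*Step 2: a local inequality.* The map $(z,t)\mapsto(z,\Phi_t(z))$ is a local diffeomorphism at $(z_0,t^*)$. By a change of variables, there are a ball $O\ni z_0$ with $\overline O\subset\mathcal Z^*$, a ball $O'$ and a bounded set $\Theta$ such that

$$\int_{O'}\int_O|\gamma(z')-\gamma(z)|^2dz\,dz'\le C\int_\Theta\int_O|\gamma(\Phi_t(z))-\gamma(z)|^2dz\,dt.$$

Let $z^0=z$ and $z^j=e^{t_jX^j}z^{j-1}$, where $X^j\in\mathcal X_{w_j}$. Since $\mu_{w_j}(z^j)=\mu_{w_j}(z^{j-1})$,

$$\gamma(\Phi_t(z))-\gamma(z)=\sum_{j=1}^m\{e_{w_j}(z^j)-e_{w_j}(z^{j-1})\}.$$

For $t\in\Theta$, each map $z\mapsto z^j$ is a diffeomorphism whose Jacobian is uniformly bounded away from zero. It sends $O$ into the compact set $K_0=\overline O\cup\bigcup_j\operatorname{supp}X^j$. The double integral is therefore at most $C\sum_w\|e_w\|_{K_0}^2$.

Choose $z'\in O'$ at which the inner integral is no larger than its average, and put $c_O=\gamma(z')$. Then

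$$\|\gamma-c_O\|_O^2\le C\sum_w\|e_w\|_{K_0}^2.$$

*Step 3: patching.* Since $\mathcal Z^*$ is open and connected, $K$ is covered by finitely many such balls whose union is connected. Let $K'$ be the union of their sets $K_0$, and let $R=\sum_w\|e_w\|_{K'}^2$. If two of the balls overlap, integration over their intersection shows that their constants differ by at most $C\sqrt R$. Hence $\|\gamma-c\|_K^2\le CR$ for a single $c$. Since $G_w\circ\mu_w=\gamma-e_w$ and $e_1=0$, this proves (5).

If $A\varphi=0$, then (3) and (5) show that $T\varphi$ is almost surely constant on $\{Z\in K\}$. Exhausting $\mathcal Z^*$ by compact sets gives (4). ∎

*Proof of Proposition 1.* Suppose (b) holds, with $T\delta=\gamma(Z)$ on $O$. Then $\gamma=H_w^\delta\circ\mu_w$ on $O$ for all $w$, and these functions are smooth. Every field in $\mathcal L$ annihilates $\gamma$, so $\nabla\gamma=0$ on $O\cap\mathcal Z^*$. Since $\gamma$ is nonconstant, $\mathcal Z^*$ is not dense.

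Suppose (a) holds. There is an open set on which all the $\nabla\mu_w$ have rank $k$ and $\dim\{X(z):X\in\mathcal L\}<m$. This dimension is lower semicontinuous, so it is constant near a point of that set where it is maximal. There, Frobenius' theorem gives a smooth $\gamma$ with $\nabla\gamma\ne0$ that is annihilated by $\mathcal L$.

In suitable local coordinates, $\mu_w$ is a projection, and $\mathcal X_w$ spans the remaining directions. Hence $\gamma=G_w\circ\mu_w$ on a small ball, for some $G_w\in C_c^\infty(\mathbb R^k)$. Apply Lemma 1 to each $G_w$. ∎

### C Proof of Theorem 3

*Step 1: reduction to $m=k+1$.* If $m>k+1$, append $m-1-k$ zero coordinates to each $\mu_w$ and perturb these as well. Appending coordinates can only shrink $\mathcal X_w$, and full rank of the longer index implies full rank of the shorter one. By Fubini's theorem, it suffices to prove the following when $m=k+1$: for almost all perturbations, $\mathcal Z\setminus\mathcal Z^{**}$ lies in a finite union of submanifolds of codimension at least two.

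Indeed, a relatively closed subset of such a union is null and does not disconnect $\mathcal Z$. This applies to the complements of both $\mathcal Z^{**}$ and $\mathcal Z^*$.

*Step 2: a dimension count.* Condition (6) at a point depends only on the Taylor coefficients of $(\mu_1,\mu_2)$ up to order $m$. The coefficients for which it fails form an algebraic set $\Sigma$. We show that $\Sigma$ has codimension at least two.

Rank-deficient $k\times(k+1)$ matrices have codimension two. This handles the cases $X_1=0$ and $X_2=0$.

Otherwise, some linear form $t$ with rational coefficients has $X_1t\ne0$ and $X_2t\ne0$ at the point. There are countably many such forms, so we may fix $t$. Fix $\mu_1$ as well, and use the local coordinates $(x,t)=(\mu_1,t)$. This changes the Taylor coefficients of $\mu_2$ by a linear bijection. In these coordinates, $\partial_x\mu_2$ is invertible and, up to nonvanishing scalar factors,

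$$X_1=\partial_t,\qquad X_2=\partial_t-u\cdot\partial_x,\qquad u=(\partial_x\mu_2)^{-1}\partial_t\mu_2.$$

So the rank in (6) is that of $(u,\partial_tu,\dots,\partial_t^ku)$.

Hold fixed all the coefficients of $\mu_2$ except $(\partial_t\mu_2,\dots,\partial_t^{k+1}\mu_2)$. By Leibniz' rule, the map from these to $(u,\dots,\partial_t^ku)$ is linear and block triangular, with diagonal blocks $(\partial_x\mu_2)^{-1}$. It is thus a bijection onto the $k\times(k+1)$ matrices. Failure has codimension two in every such slice, which proves the claim.

*Step 3: transversality.* The set $\Sigma$ is a finite union of manifolds of codimension at least two. For each $z$, the map from $(P_1,P_2)$ to the Taylor coefficients of $(\mu_1+P_1,\mu_2+P_2)$ at $z$ is an affine bijection. By the parametric transversality theorem, for almost all $(P_1,P_2)$, the map from $z$ to these coefficients is transversal to each of the manifolds. Condition (6) then fails only on a finite union of submanifolds of codimension at least two. Apply this to each pair of arms $(1,w)$. ∎

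### D Proof of Theorem 4

*Step 1: the choice of $K'$.* Each point of $B_w$ has a preimage in $\mathcal Z^*$, near which $\mu_w$ is a projection in suitable coordinates. By compactness, there is a compact $K\subset\mathcal Z^*$ such that $\int_{B_w}u^2\le C\|u\circ\mu_w\|_K^2$ for all $u$ and $w$. We require $K'$ to contain the set that Theorem 2 associates with $K$.

*Step 2: least squares.* Condition on the first half of the sample. Write

$$\mathbf Y=(Y^w)_{w\ge2},\qquad F^*=\mathbb E[\mathbf Y\mid Z],\qquad F_G=(G_w\circ\hat\mu_w-G_1\circ\hat\mu_1)_{w\ge2}.$$

Both $F^*$ and $F_G$ are uniformly bounded. The variable

$$\Lambda_G=1\{Z\in K'\}\big(|\mathbf Y-F_G|^2-|\mathbf Y-F^*|^2\big)$$

has mean $d_G^2=\mathbb E[1\{Z\in K'\}|F_G-F^*|^2]$. The exponential moment gives $\mathbb E|\Lambda_G|^j\le j!\,C^jd_G^2$ for $j\ge2$.

The entropy bound for Hölder balls gives $\log|\mathcal G_n|\le Cr_n^{-k/\beta}=Cnr_n^2$. By Bernstein's inequality and a union bound, with probability at least $1-2e^{-nr_n^2}$, the sample mean of every $\Lambda_G$ is within $d_G^2/2+Cr_n^2$ of $d_G^2$. On that event,

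$$d_{\hat H}^2\le3\min_{G\in\mathcal G_n}d_G^2+Cr_n^2.$$

*Step 3: part (i).* If $\hat\pi$ were equal to $\pi$, then $g$ would cancel and $F^*$ would equal $(H_w\circ\mu_w-H_1\circ\mu_1)_{w\ge2}$. The actual $F^*$ differs from this by $O_P(r_n)$ in $\|\cdot\|_{K'}$. Functions in the Hölder ball are uniformly Lipschitz, so replacing $\hat\mu$ by $\mu$ in any $F_G$ also costs $O_P(r_n)$. Hence $\min_Gd_G=O_P(r_n)$, and Step 2 gives

$$\sum_{w\ge2}\|(\hat H_w-H_w)\circ\mu_w-(\hat H_1-H_1)\circ\mu_1\|_{K'}=O_P(r_n).$$

Inequality (5) and Step 1 now yield $\ell(\hat H,H)=O_P(r_n)$. All the bounds are uniform over the stated class.

*Step 4: the upper bound in (ii).* Here $H_w=(1-\sigma^2\Delta)^{-p}h(\cdot,w)$. This Bessel potential is an isomorphism from $C^s$ onto $C^{s+2p}$ (Stein, 1970, Chapter V, Section 4). We therefore take $\beta=s+2p$ and $M$ large enough.

The functions $\mu_w$ and $\pi_w$ are smooth regression functions. On compact subsets of $\mathcal Z$, they can be estimated at any rate $n^{-r}$ with $r<1/2$ (Stone, 1982). So part (i) applies.

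Since $\mathbb E|\varepsilon|^2=2pk\sigma^2$, the mean squared first-stage residual over the second half of the sample, restricted to $K'$, gives $\hat\sigma^2=\sigma^2+O_P(r_n)$. Set $\hat h(\cdot,w)=(1-\hat\sigma^2\Delta)^p\hat H_w$.

Let $u=\hat H_w-H_w-c$, where $c$ is the minimizer in $\ell(\hat H,H)$. Divide $B_w$ into cubes of side $b\asymp r_n^{1/\beta}$. On each cube, approximate $u$ by its Taylor polynomial and use the equivalence of norms on polynomials of fixed degree. For $|\alpha|\le2p$, this gives

$$\|\partial^\alpha u\|_{L^2(B_w)}\le C\big(b^{-|\alpha|}\|u\|_{L^2(B_w)}+b^{\beta-|\alpha|}\big)=O_P(b^s).$$

The error in $\hat\sigma^2$ adds $O_P(r_n)$. Thus $\ell(\hat h,h)=O_P(b^s)$, which is the stated rate.

*Step 5: the lower bound in (ii).* With the same $b$, place $N\asymp b^{-k}$ disjoint bumps $\psi((\cdot-x_j)/b)$ in $B_1$, where $\psi\in C_c^\infty$ is nonzero. For $\omega\in\{0,1\}^N$, set

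$$G_\omega=c_0b^\beta\sum_j\omega_j\psi((\cdot-x_j)/b).$$

Let $\varphi_\omega=(1-\sigma^2\Delta)^pG_\omega$ in arm 1, and $\varphi_\omega=0$ in the other arms. For small $c_0$, these functions lie in the unit ball of $C^s$. Their reduced forms in arm 1 are the $G_\omega$.

The Varshamov–Gilbert bound gives $e^{cN}$ vectors $\omega$ at pairwise Hamming distance at least $N/8$. Since $\Delta^p\psi\ne0$, (8) shows that the corresponding $\varphi_\omega$ are separated by $cc_0b^s$ in $\ell$ for large $n$. By (7), all divergences are at most $Cc_0^2nb^{2\beta}\le Cc_0^2N$. For small $c_0$, Fano's inequality (Tsybakov, 2009, Chapter 2) shows that every estimator incurs a loss of order $b^s$, with probability bounded away from zero, at one of these structures. ∎

### E Proof of Theorem 5

**Lemma 2.** Let $O$ be open with compact closure in $\mathcal Z^{**}$, and let $w\ge2$. Let $u_n^1$ be functions of $\mu_1$ and $u_n^2$ be functions of $\mu_w$, both bounded in $L^2(O)$. If $u_n^1\to0$ weakly, then $\int\psi u_n^1u_n^2\,dz\to0$ for every $\psi\in C_c(O)$.

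*Proof.* It suffices to prove this along a further subsequence of any subsequence. The functions $u_n^1$ and $u_n^2$ are invariant under the flows of the fields in $\mathcal X_1$ and $\mathcal X_w$, respectively, that have compact support in $O$. Weak limits inherit this invariance, which is all that we use below. Subtracting the weak limit of $u_n^2$, we may assume that both sequences tend weakly to zero.

We use microlocal defect measures (Gérard, 1991; Tartar, 1990). Along a subsequence, there is a positive semidefinite matrix $(\nu_{ij})$ of Radon measures on $O\times\mathbb S^{m-1}$ such that

$$\langle Pu_n^i,u_n^j\rangle\to\int a(z,\xi)\,d\nu_{ij}$$

for every compactly supported classical pseudodifferential operator $P$ of order zero with principal symbol $a$. These measures have two standard properties.

1. If $Xu_n^i=0$, then $\xi\cdot X(z)=0$ holds $\nu_{ii}$-almost everywhere. This is the localization principle.
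2. If $u_n^i$ is invariant under a diffeomorphism, the cotangent lift of that diffeomorphism preserves $\nu_{ii}$-null sets. This follows from the transformation rule for principal symbols.

Let $\nu=|\nu_{12}|$. By positivity, $\nu$ is absolutely continuous with respect to both $\nu_{11}$ and $\nu_{22}$. Let $\mathcal N$ be the space of smooth fields $X'$ such that $\xi\cdot X'=0$ holds $\nu$-almost everywhere. By property 1, $\mathcal N$ contains $\mathcal X_1\cup\mathcal X_w$.

Take $X'\in\mathcal N$ and a field $X\in\mathcal X_1$ with compact support in $O$. Let $\phi_t$ be the lifted flow of $X$. The derivative of $\xi\cdot X'$ along $\phi_t$ is $\xi\cdot[X,X']$. Each orbit therefore meets

$$E=\{\xi\cdot X'=0,\ \xi\cdot[X,X']\ne0\}$$

only at isolated times. By Fubini's theorem, $\nu_{11}(\phi_t^{-1}E)=0$ for almost every $t$. Property 2 gives $\nu_{11}(E)=0$, so $[X,X']\in\mathcal N$. Cutoffs remove the support restriction on $X$. The same argument with $\nu_{22}$ applies to $X\in\mathcal X_w$.

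Thus $\mathcal N$ contains all iterated brackets of fields in $\mathcal X_1\cup\mathcal X_w$. Near any point of $O$, finitely many of them span $\mathbb R^m$, and no unit vector $\xi$ is orthogonal to all of these. Hence $\nu=0$. This proves the claim for smooth $\psi$, and uniform approximation gives it for continuous $\psi$. ∎

*Step 1: dual formulas.* When $g=0$, the instrument $q$ recovers $\theta_n$ if and only if $\mathbb E[q\,T\varphi]=\theta_n(\varphi)$ for all $\varphi$.

When $g$ is unrestricted, taking $h=0$ shows that $\mathbb E[q\mid Z]$ is constant. Taking $h=1$ shows that this constant is zero. The remaining requirement is $\mathbb E[q\,A\varphi]=\theta_n(\varphi)$ for all $\varphi$. Its minimum-norm solution lies in the closure of the range of $A$, and so satisfies $\mathbb E[q\mid Z]=0$.

By the Riesz representation theorem, with the convention $0/0=0$,

$$\mathcal V_n^{\rm IV}=\sup_\varphi\frac{\theta_n(\varphi)^2}{\|T\varphi\|^2},\qquad \mathcal V_n^{\rm Q}=\sup_\varphi\frac{\theta_n(\varphi)^2}{\|A\varphi\|^2}.$$

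*Step 2: lower bound.* We have $\|T\varphi\|^2\ge\pi_1\|H_1^\varphi(S)\|^2$, with equality when $\varphi$ vanishes outside arm 1. Assumption 4.1(i) then gives $\mathcal V_n^{\rm IV}=1/\pi_1$. For such $\varphi$, (3) gives $\|A\varphi\|^2=\pi_1(1-\pi_1)\|H_1^\varphi(S)\|^2$. Hence $\mathcal V_n^{\rm Q}\ge1/\{\pi_1(1-\pi_1)\}$.

*Step 3: upper bound.* Fix $\tau\in(0,1)$ and the set $K$ of Assumption 4.1(ii). Choose an open $O\supset K$ with compact closure in $\mathcal Z^{**}$, and $\psi\in C_c(O)$ with $1_K\le\psi\le1$. Put

$$\rho(S)=\mathbb E[\psi(Z)\mid S],\qquad R_n=\psi(Z)\,Q_n(S)/\rho(S),$$

where $Q_n/\rho=0$ outside $B$. Then $\mathbb E[R_n\mid S]=Q_n(S)$, so $\mathbb E[R_n]=0$. Since $\psi^2\le\psi$ and $\rho\ge1-\tau$ on $B$, we also have $\|R_n\|^2\le1/(1-\tau)$.

Given $\varphi$, let $u_w=H_w^\varphi(\mu_w(Z))$ and $\bar u=\sum_{w\ge2}\pi_wu_w/(1-\pi_1)$. For any constant $c$,

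$$\theta_n(\varphi)=\mathbb E[R_n(u_1-\bar u)]+\mathbb E[R_n(\bar u-c)].$$

For the first term, (3) and Jensen's inequality give $\pi_1(1-\pi_1)\|u_1-\bar u\|^2\le\|A\varphi\|^2$.

For the second term, Theorem 2 and (3) provide a $c$ with $\|u_w-c\|_{\overline O}\le C\|A\varphi\|$ for all $w$. The sequence $(Q_n/\rho)\circ\mu_1$ tends weakly to zero in $L^2(O)$. Lemma 2, applied with the weight $\psi f$, shows that

$$\epsilon_n=\sup\big\{|\mathbb E[R_n\,G(\mu_w(Z))]|:\ w\ge2,\ \|G\circ\mu_w\|_O\le1\big\}\to0.$$

Therefore, uniformly in $\varphi$,

$$|\theta_n(\varphi)|\le\Big[\{(1-\tau)\pi_1(1-\pi_1)\}^{-1/2}+C\epsilon_n\Big]\|A\varphi\|.$$

Let $n\to\infty$ and then $\tau\to0$. Together with Step 2, this proves the theorem. ∎
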